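# Time–space lower bounds for differentially private release of synthetic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove unconditional lower bounds on the time $T$ and working space $S$ needed to release a synthetic graph under edge-level $(\varepsilon,\delta)$-differential privacy with $\delta\le n^{-2}$. The input is read-only, and the output is a write-only list of weighted edges.

Our first bound concerns graphs of maximum degree $\Delta$, where $C\log n\le\Delta\le n^{o(1)}$. It allows a whole neighborhood to be read in one step. For $\varepsilon=o(\log n)$, additive cut error $cn\Delta$, with $c$ a small absolute constant, requires $T^2S\ge n^{3-o(1)}$ if the output is nonnegative or sparse. It requires $T^3S\ge n^{4-o(1)}$ for arbitrary signed output.

Our second bound concerns unsorted lists of $m$ edges, where $n^{1+\Omega(1)}\le m\le n^{2-\Omega(1)}$. For $\varepsilon\le1$, nonnegative or sparse output with cut error $\sqrt{mn}\cdot n^{o(1)}$ requires $TS\ge m^{2-o(1)}$.

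Without privacy, or when only the edge weights are private, linear time and a constant number of words of memory give error $\widetilde O(\sqrt{mn})$. So hiding which edges exist has a polynomial computational cost.

## 1. Introduction

Suppose a messaging service keeps its interaction graph in a large store and wants to publish a synthetic graph with about the same cuts. If privacy is not a concern, a worker with almost no memory can do this: it scans the edges and copies a random sample. If the list of who talks to whom is public and only the message counts are sensitive, the worker adds noise to each count as it goes by. The difficulty starts when the existence of a connection must also be protected.

Liu, Upadhyay and Zou [LUZ24b] asked for differentially private [DMNS06] release at a computational cost close to the non-private one. Their high-pass filter looks at each edge once, so it needs only a constant number of words besides its input and output. On graphs with $m$ edges and maximum unweighted degree $\Delta$, it has cut error $O(m\log(n/\delta)/\varepsilon)$ and spectral error $O(\Delta\log(n/\delta)/\varepsilon)$. These bounds are useful when weights are large. On unweighted graphs they are no better than the empty graph.

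Much better accuracy is possible in polynomial time. Additive error $\widetilde O(\sqrt{mn})$ is achievable and nearly optimal [EKKL20, LUZ24a]. With a multiplicative factor $1+\gamma$, the additive error drops to $\widetilde O(n)$ [EKK+26, LM26]. These algorithms solve global optimization problems over the graph. This leads to the question of this paper:

> Is global computation necessary? Can a private algorithm that is as fast and as small as the filter be substantially more accurate?

We show that on sparse graphs it cannot. The proof uses no cryptographic or complexity assumption. Its main ingredient is the following lemma, proved in Appendix B.

**Lemma 1 (Informal).** *Let $G$ be a random graph of polylogarithmic degree with polylogarithmically many hidden communities and a constant fraction of stray edges between them. Consider a computation that starts with $S$ bits of arbitrary information about $G$, takes $\sqrt{nS}/\mathrm{polylog}(n)$ steps, and writes some pairs of vertices. If it links many more than $S$ vertices to their own communities, beyond those expected by chance, then it writes proportionally many pairs that link a vertex to the community at the far end of one of its stray edges.*

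Accuracy requires the first kind of pair, and privacy limits the second. This has three consequences for sparse graphs.

1. **A time–space tradeoff.** Beating the empty graph by a large constant factor in almost linear time requires $n^{1-o(1)}$ bits of working space.
2. **Optimality of the filter.** For constant $\varepsilon$, its worst-case error is optimal up to a factor $O(\log(n/\delta))$ among algorithms with almost linear time and $n^{1-\Omega(1)}$ space.
3. **No fast local access.** Generating one vertex's edges in an accurate, sparse, private graph on demand takes about $\sqrt{n/S}$ steps, after any preprocessing that stores $S$ bits.

A second construction, for unsorted edge lists and nearly optimal error, gives a nearly quadratic tradeoff that extends up to space $m^{1-o(1)}$.

### 1.1. Problem definition

Inputs are unweighted simple graphs on $[n]$. Lower bounds for these also apply to algorithms that accept weights. Outputs are weighted graphs, and their weights may be negative. We write $\Phi_G(A)$ for the weight of the cut $(A,[n]\setminus A)$.

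**Definition 2 (Differential privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal A(x)\in O]\le e^\varepsilon\Pr[\mathcal A(x')\in O]+\delta$$
for all neighboring inputs $x,x'$ and all events $O$.

**Definition 3 (Utility).** For $\kappa\ge1$, a graph $H$ is a *$(\kappa,\xi)$-approximation* of $G$ if, for all $A\subseteq[n]$,
$$\Phi_G(A)/\kappa-\xi\le\Phi_H(A)\le\kappa\,\Phi_G(A)+\xi .$$

The empty graph is a $(\kappa,n\Delta/(2\kappa))$-approximation of every graph of maximum degree $\Delta$. A spectral guarantee $\|L_G-L_H\|_2\le\eta$ for the Laplacians gives a $(1,\eta n)$-approximation. So our bounds also apply to spectral approximation.

**Access to the input.** We consider two models.

- *Neighborhood queries.* A query names a vertex and returns all its neighbors. It can simulate a degree, neighbor or pair query. Neighboring inputs differ in one edge.
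- *Edge lists.* The input is an array of $m$ entries in arbitrary order. Each entry is an edge or a blank, and no edge is repeated. A query returns one entry. Two arrays are neighbors if one is obtained from the other by blanking an entry.

**Definition 4 (Time, space and mass).** An algorithm with *space* $S\ge\log_2n$ has an $S$-bit state. It has free access to a step counter and to an unlimited random string. In one *step* it makes a query, may write one weighted pair of vertices, and updates its state. These actions can be arbitrary functions of the information available to it. It cannot read its output.

The released object is the multiset of written weighted pairs, and $H$ is their sum. Order and timing need not be private. The *mass* of the output is the sum of $\min\{1,|\text{weight}|\}$ over the written pairs.

The algorithm *achieves error $(\kappa,\xi)$ in time $T$ with mass $W$* if, on every input, with probability at least $2/3$ it halts within $T$ steps, has mass at most $W$, and outputs a $(\kappa,\xi)$-approximation. We call such a run *successful*.

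This is the branching program model. It includes RAM algorithms with $S$ bits of working memory. If each pair is written at most once, the released object is just $H$. The mass is at most the number of written edges, and at most their total absolute weight.

### 1.2. Overview of our results

**Nontrivial accuracy is expensive.** Our first result needs only very weak accuracy and privacy.

**Theorem 5 (Informal version of Theorem 8).** *Let $C\log n\le\Delta\le n^{o(1)}$, $1\le\kappa\le\Delta/32$, $\varepsilon=o(\log n)$ and $\delta\le n^{-2}$. Suppose an $(\varepsilon,\delta)$-DP algorithm with neighborhood queries achieves error $(\kappa,cn\Delta/\kappa)$ on graphs of maximum degree $\Delta$. Then $T^3S\ge n^{4-o(1)}$. If it writes only nonnegative weights, or only $n^{1+o(1)}$ edges, then $T^2S\ge n^{3-o(1)}$.*

When $\Delta$ is a large enough power of $\log n$, this covers the additive guarantee of [EKKL20] and the multiplicative guarantees of [EKK+26, LM26]. A nonnegative graph with either guarantee takes $n^{3/2-o(1)}$ time to release in polylogarithmic space.

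**Nearly optimal accuracy from an edge list.** Our second result extends to denser graphs and larger memories.

**Theorem 6 (Informal version of Theorem 11).** *Let $n^{1+\Omega(1)}\le m\le n^{2-\Omega(1)}$, $\varepsilon\le1$ and $\delta\le n^{-2}$. Suppose an $(\varepsilon,\delta)$-DP algorithm on edge lists has additive error $\sqrt{mn}\cdot n^{o(1)}$. If it writes only nonnegative weights, or only $m^{1+o(1)}$ edges, then $TS\ge m^{2-o(1)}$.*

**Table 1.** Cut release for $\varepsilon=1$ and $\delta=n^{-2}$. The last two rows assume nonnegative or sparse output and the parameter ranges above.

| What is private | Source | Cut error | Resources |
|---|---|---|---|
| Nothing | Copying | $0$ | Linear time, $O(1)$ words |
| Weights | Laplace noise [LUZ24b] | $\widetilde O(\sqrt{mn})$ | Linear time, $O(1)$ words |
| Edges | Filter [LUZ24b] | $O(m\log n)$ | Linear time, $O(1)$ words |
| Edges | [EKKL20, LUZ24a] | $\widetilde O(\sqrt{mn})$ | Polynomial |
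| Edges | [LM26] | $(1+\gamma,\ O(n\log n/\gamma))$ | Polynomial |
| Edges | **Theorem 5** | $cn\Delta$ | $T^2S\ge n^{3-o(1)}$ |
| Edges | **Theorem 6** (edge lists) | $\sqrt{mn}\,n^{o(1)}$ | $TS\ge m^{2-o(1)}$ |

The second and fourth rows have the same error up to logarithms. The last row shows that they cannot have the same cost.

**Remark 7 (The range of $S$).** Our model does not charge for computation between queries. With $\widetilde O(m)$ bits one can store the graph, apply [EKKL20], and write a reweighted sample of $m$ edges of the result. This gives error $\widetilde O(\sqrt{mn})$ in $O(m)$ steps. Subsampling to $\widetilde O(n)$ edges first gives additive error $cn\Delta$ with $\widetilde O(n)$ bits, once $\Delta$ is a large enough power of $\log n$. So the space thresholds $m^{1-o(1)}$ and $n^{1-o(1)}$ are the right ones in this model.

## 2. Technical overview

We use the method of Borodin and Cook [BC82]. Cut the computation into phases of $h$ steps. A phase is a shallow decision tree, selected by its starting state. If every fixed tree makes little progress except with probability far below $2^{-S}$, then every phase makes little progress.

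The obstacle is that a short phase can make a lot of progress here. It can copy edges, or join the endpoints of random walks. Only privacy rules this out, and privacy is a property of the whole output distribution. A single phase, conditioned on its starting state, need not be private at all.

We therefore track two quantities. *Hits* measure progress toward accuracy. *Leakage* measures output that points to individual input edges. Within a phase we show that hits are bounded by a multiple of the leakage plus $O(S)$, using no privacy assumption. Leakage is additive over phases, so we apply privacy once, to the total.

**(1) Neighborhood queries.** The input has $K$ hidden communities, and a $\beta$ fraction of its edges are stray. An accurate output must link most vertices $u$ to their own community. A private output can rarely link $u$ to the community of a stray neighbor $v$. Without the edge $uv$, that community is just one of $K$, and $K$ is much larger than the number of links at a typical vertex.

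A phase with about $\sqrt{nS}$ queries sees a forest and $O(S)$ further edges. In a forest, the only way to find a vertex in $u$'s community is to follow a path from $u$. The algorithm cannot tell whether the first edge of that path is stray. So the pairs that score hits also leak, at a rate of about $\beta$.

To get an exponentially small failure probability, we split the output pairs into three classes. Each class has an order of exposure in which the first edge of every path is revealed last. A supermartingale argument then applies. About $n/S$ phases are needed, which gives $T\gtrsim(n/S)\sqrt{nS}$.

**(2) Edge lists.** The input is a union of stars at hidden locations, scattered through the list. Some stars are complete and must appear in the output. Others have at most $j$ edges, and group privacy keeps most of them out. A phase that has read at most $j$ edges of a star cannot rule out the second case. For a slowly growing $j$, a phase of length $m^{1-o(1)}$ reads more than $j$ edges from only $O(S)$ stars.

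## 3. Lower bounds for private cut and spectral approximation

Throughout, $c$ and $C$ are sufficiently small and sufficiently large absolute constants, and $n\ge C$.

For an output, or part of one, let $\omega(uw)$ be the mass written on the pair $\{u,w\}$, and let $|\omega|$ be the total mass. If a set of pairs carries mass less than $1$, then it carries total absolute weight less than $1$.

### 3.1. Neighborhood queries

**Theorem 8.** *Let $C\log n\le\Delta<n$, $1\le\kappa\le\Delta/32$, $W\ge n$, $\varepsilon\ge0$ and $\delta\le n^{-2}$. Suppose an algorithm with neighborhood queries and space $S$ is $(\varepsilon,\delta)$-DP on graphs of maximum degree at most $\Delta$. If on these graphs it achieves error $(\kappa,cn\Delta/\kappa)$ in time $T$ with mass $W$, then*
$$T^2S\ge\frac{c\,n^4}{e^\varepsilon\kappa^4\Delta^3W}.$$

**Corollary 9.** *Assume the hypotheses of Theorem 8, apart from the bound on mass. Then*
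$$T^3S=\Omega\!\left(\frac{n^4}{e^\varepsilon\kappa^4\Delta^3}\right).$$
*If the algorithm writes only nonnegative weights, or at most $\kappa n\Delta$ edges, then*
$$T^2S=\Omega\!\left(\frac{n^3}{e^\varepsilon\kappa^5\Delta^4}\right).$$

A *local access algorithm* first stores $S$ bits that depend arbitrarily on $G$ and on the random string. Given a vertex $u$, it then writes the output pairs $\{u,w\}$ with $w>u$ in at most $t\ge1$ steps. It may use the stored bits, the random string and unlimited scratch memory. It keeps nothing else between requests.

**Corollary 10.** *If the union of the answers of a local access algorithm satisfies the privacy, error and mass conditions of Theorem 8, then*
$$t^2S=\Omega\!\left(\frac{n^2}{e^\varepsilon\kappa^4\Delta^3W}\right).$$

**The hard distribution.** Fix parameters satisfying
$$K\mid n,\qquad K\ge36,\qquad d\ge3,\qquad 0<\beta\le\tfrac12,\qquad Kd^2S\le n. \tag{1}$$
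Put $p=d/n$ and $h=\lfloor\sqrt{nS/K}/d\rfloor$. Then $h\ge1$ and $Kd^2h^2/n\le S$.

Let $\pi$ be the distribution on $\mathbb Z_K$ with $\pi(0)=1-\beta$ and $\pi(\ell)=\beta/(K-1)$ for $\ell\ne0$. Choose $\sigma:[n]\to\mathbb Z_K$ uniformly among labelings with classes of equal size. Include each pair $uv$ in $G$ independently with probability
$$p_{uv}=pK\,\pi(\sigma_u-\sigma_v).$$
An edge is *stray* if its endpoints have different labels. Write $\omega(u,\ell)=\sum_{w:\sigma_w=\ell}\omega(uw)$, and define
$$\mathrm{Hit}(\omega)=\sum_u\min\{1,\omega(u,\sigma_u)\},\qquad \mathrm{Leak}(\omega)=\sum_{(u,v):\ uv\text{ a stray edge}}\omega(u,\sigma_v).$$
The second sum is over ordered pairs. As functions of $\omega$, Hit is subadditive and Leak is additive. The proofs are in Appendices B and C.

### 3.2. Edge lists

**Theorem 11.** *Let $\alpha\ge1$, $C\alpha^2n\log n\le m\le n^2/5$, $\varepsilon\le1$ and $\delta\le n^{-2}$. Put*
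$$\Lambda=\exp\!\Big(C\sqrt{\log n\cdot\log(\alpha\log n)}\Big).$$
*Suppose an $(\varepsilon,\delta)$-DP algorithm on edge lists of length $m$ has space $S$ and achieves error $(1,\alpha\sqrt{mn})$ in time $T$ with mass $W\le n^2/\Lambda$. Then $TS\ge m^2/\Lambda$. With no assumption on mass, $T\ge\min\{n^2,\,m^2/S\}/\Lambda$.*

For $\alpha=n^{o(1)}$ we have $\Lambda=n^{o(1)}$. A nonnegative output with this error has total weight at most $3m$, by averaging over a uniformly random cut. This gives Theorem 6. The proof of Theorem 11 is in Appendix D.

## 4. Conclusion and limitations

On sparse graphs, the linear error of the high-pass filter is inherent to fast private algorithms with little working memory. Improving substantially on the empty graph requires either polynomially more time or almost linear space, although polynomial-time algorithms can do far better.

Our results have three limits.

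- They give no superlinear bound when working space is linear. So they do not decide the question in [LUZ24b] of whether error $\widetilde O(\sqrt{mn})$ is possible in linear time with unrestricted memory. By Remark 7, no argument in our model can rule this out.
- They concern outputs written as explicit edges, and not implicit representations.
- We do not know whether the tradeoffs are tight at intermediate values of $S$.

## Appendix A. Technical background

### A.1. Differential privacy

The following is the standard group privacy bound, integrated over the level sets of $\varphi$.

**Fact 12.** *Let $\mathcal A$ be $(\varepsilon,\delta)$-DP, and let $x,x'$ be joined by at most $j$ neighboring steps. For every function $\varphi$ of the output with values in $[0,W]$,*
$$\mathbb E\,\varphi(\mathcal A(x))\le e^{j\varepsilon}\big(\mathbb E\,\varphi(\mathcal A(x'))+j\delta W\big).$$

### A.2. A concentration bound

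**Lemma 13.** *Let $0<\beta\le1$. Let $X_t,Y_t\in[0,1]$ be finite sequences adapted to a filtration, and let $z_t\ge0$ be determined before step $t$. Suppose that $\mathbb E[\beta X_t-Y_t\mid\text{past}]\le\beta z_t$ for all $t$. Then, with probability at least $1-e^{-s}$,*
$$\sum_tX_t\le\frac4\beta\Big(\sum_tY_t+s\Big)+2\sum_tz_t.$$

*Proof.* For $X,Y\in[0,1]$,
$$e^{\beta X/4-Y}\le(1+\beta X/2)(1-Y/2)\le1+(\beta X-Y)/2.$$
So the conditional expectation of $e^{\beta X_t/4-Y_t}$ is at most $e^{\beta z_t/2}$. Hence $\exp\sum_t(\beta X_t/4-Y_t-\beta z_t/2)$ has expectation at most $1$. Apply Markov's inequality. ∎

### A.3. Phases

An *$h$-tree* is a deterministic decision tree that makes at most $h$ queries and writes at most $h$ weighted pairs. We may assume that it never repeats a query.

**Definition 14.** An algorithm *has $R$ phases of length $h$ with $S$ bits of advice* if the following holds for each value of its random string. There are $h$-trees $\mathcal T_{i,z}$, for $i\in[R]$ and $z\in\{0,1\}^S$, such that the output of every successful run is the union of the outputs of $\mathcal T_{1,z_1},\dots,\mathcal T_{R,z_R}$. The strings $z_i$ may depend arbitrarily on the input.

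An algorithm with time $T$ and space $S$ has $\lceil T/h\rceil$ such phases: take $z_i$ to be its state after $(i-1)h$ steps.

## Appendix B. Proof of Lemma 1

**Lemma 15 (Restatement of Lemma 1).** *Assume (1), and draw $(\sigma,G)$ as in Section 3.1. Fix an $h$-tree and let $\omega$ be the mass it writes. The probability that $G$ has maximum degree at most $2d$ and*
$$\mathrm{Hit}(\omega)>\frac4\beta\big(\mathrm{Leak}(\omega)+30S\big)+\frac{4|\omega|}K \tag{2}$$
*is at most $3e^{-3S}$.*

*Proof.* Make the tree abort, with no output, if it queries a vertex of degree above $2d$. This does not affect the event in question. For a transcript $\tau$ that does not abort, use the following notation:

- $Q$ is the set of queried vertices, and $q=|Q|\le h$.
- $F$ is the set of edges meeting $Q$, so $|F|\le2dh$.
- $U$ consists of $Q$, the endpoints of $F$, and the endpoints of the written pairs. Thus $|U|\le3dh\le n/2$.
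- $F'$ is a maximal spanning forest of $(U,F)$, and $\mathrm{cyc}(\tau)=|F|-|F'|$.

Let $\mu_\tau$ be the distribution on labelings of $U$ given by
$$\mu_\tau(y)=K^{-|U|}\prod_{uv\in F'}K\pi(y_u-y_v).$$
Under $\mu_\tau$, each tree of $F'$ has a uniform label at its root, and the differences along edges have law $\pi$. All of these are independent.

**Step 1: comparison with the forest model.** Let $P_0(\tau)$ be the probability of $\tau$ when every pair is an edge independently with probability $p$. We claim that
$$\Pr[\tau,\ \sigma|_U=y]\le e^{5S}K^{\mathrm{cyc}(\tau)}P_0(\tau)\,\mu_\tau(y). \tag{3}$$
We bound the contributions of labels, edges and non-edges separately.

For the labels,
$$\Pr[\sigma|_U=y]\le\prod_{i=0}^{|U|-1}\frac{n/K}{n-i}\le K^{-|U|}e^{|U|^2/n}\le K^{-|U|}e^{S}.$$

Given $\sigma$, an edge $uv\in F$ has probability $K\pi(y_u-y_v)$ times its probability under $P_0$. For edges outside $F'$, we bound this factor by $K$.

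For the non-edges, the classes have equal size, so $\sum_{v\ne u}p_{uv}\ge d-pK$ for every $u$. Also $p_{uv}\le pK$. The sum of $p_{uv}$ over pairs meeting $Q$ is therefore at least $qd-pKh^2$. So, for every $\sigma$, the revealed non-edges have probability at most
$$\exp\big(-qd+pK(h^2+2dh)\big).$$
Under $P_0$ they have probability at least $(1-p)^{qn}\ge\exp(-qd-qdp)$. The ratio is at most
$$\exp\big(pK(h^2+3dh)\big)\le\exp(4Kd^2h^2/n)\le e^{4S}.$$
Multiplying the three bounds proves (3).

**Step 2: few cycles.** When $u$ is queried, a newly revealed edge can close a cycle only if it goes to an unqueried vertex that has already been seen as a neighbor. There are at most $2dh$ such vertices. Under $P_0$, each of these pairs is a fresh trial with success probability $p$. So $\mathrm{cyc}(\tau)$ is bounded by the number of successes in at most $2dh^2$ trials, and
$$\sum_\tau P_0(\tau)K^{\mathrm{cyc}(\tau)}\le(1+pK)^{2dh^2}\le e^{2S}. \tag{4}$$

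**Step 3: hits and leakage in a forest.** Fix $\tau$, and with it $\omega$. Draw the labels of $U$ from $\mu_\tau$.

Root the trees of $F'$, and fix an order of the trees and of the children of each vertex. Let $\prec_1$ be the resulting preorder traversal. Let $\prec_2$ be the preorder traversal with the orders of trees and of children reversed. If $w\ne u$ is not a descendant of $u$, then $w\prec_1u$ or $w\prec_2u$. So the ordered pairs $(u,w)$ split into three classes:

1. those with $w\prec_1u$;
2. the remaining ones with $w\prec_2u$;
3. those in which $w$ is a descendant of $u$.

*Class 1.* Reveal the labels in the order $\prec_1$. Consider the step for a vertex $u$ with parent $v$. For $\ell\in\mathbb Z_K$, put
$$a(\ell)=\min\Big\{1,\ \sum_{w:\ (u,w)\text{ in class 1},\ \sigma_w=\sigma_v+\ell}\omega(uw)\Big\}.$$
The function $a$ is determined by the past. The difference $D=\sigma_u-\sigma_v$ is independent of the past and has law $\pi$. Set
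$$X=a(D),\qquad Y=a(0)\,\mathbf 1[D\ne0],\qquad z=\frac1K\sum_\ell a(\ell).$$
Since $\beta/(K-1)\le1/K$, the conditional means satisfy $\mathbb EX\le a(0)+z$ and $\mathbb EY=\beta a(0)$. Thus $\mathbb E[\beta X-Y]\le\beta z$.

If $u$ is a root, use the same definitions with $\sigma_v$ replaced by $0$ and with $Y=0$. Now $D$ is uniform, so $\mathbb EX=z$ and the same inequality holds.

*Class 2.* Do the same with the order $\prec_2$.

*Class 3.* Reveal the differences along edges from the leaves upward. Consider the step for the edge between $u$ and its child $v$. The values $\sigma_w-\sigma_v$ are already known for every $w$ in the subtree rooted at $v$. Define $a(\ell)$ as above, summing over those $w$ in this subtree with $\sigma_w-\sigma_v=\ell$. The difference $D=\sigma_u-\sigma_v$ is again fresh and has law $\pi$. Define $X,Y,z$ as before.

Now sum over all steps in all three classes. Each ordered pair $(u,w)$ is used in exactly one step, so:

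- $\sum X\ge\mathrm{Hit}(\omega)$, by subadditivity of $\min\{1,\cdot\}$;
- $\sum Y$ is at most the part of $\mathrm{Leak}(\omega)$ that comes from stray edges in $F'$;
- $\sum z\le2|\omega|/K$.

Apply Lemma 13 to each class with $s=10S$. If its conclusion holds for all three, then (2) is false. So (2) requires $\sigma|_U$ to lie in a set, determined by $\tau$, of $\mu_\tau$-measure at most $3e^{-10S}$. By (3) and (4), the total probability is at most $e^{5S}\cdot e^{2S}\cdot3e^{-10S}=3e^{-3S}$. ∎

## Appendix C. Missing proofs in Section 3.1

In this appendix, $1\le\kappa\le d/16$ and $\beta=1/(128\kappa^2)$. In particular, $\beta\ge2/d^2$.

The graph may have extra isolated vertices besides the $n$ labeled ones. Written pairs that touch them are ignored in Hit and Leak, and in Lemma 15.

### C.1. Accuracy forces hits

**Lemma 16.** *Let $\sigma$ be any labeling of $n$ vertices. Suppose each of them has at least $d/4$ neighbors in $G$ with its own label, and $G$ has at most $\beta nd$ stray edges. If the output is a $(\kappa,\xi)$-approximation of $G$ with $\xi\le nd/(512\kappa)$, then $\mathrm{Hit}(\omega)\ge3n/4$.*

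*Proof.* Let $B=\{u:\omega(u,\sigma_u)<1\}$. Form a random set $A$ by including each label class, and each extra vertex, independently with probability $1/2$. Form $A'$ from $A$ by deciding afresh, independently, whether each vertex of $B$ belongs.

For a weighted graph $J$, let $\mathrm{in}_J$ be the weight of the pairs that lie inside a class and meet $B$. Such a pair is never cut by $A$, and is cut by $A'$ with probability $1/2$. Every other pair is cut by $A$ and $A'$ with the same probability. So
$$\mathbb E\Phi_J(A')-\mathbb E\Phi_J(A)=\mathrm{in}_J/2.$$
The definition of $B$ gives $\mathrm{in}_H\le|B|$. The hypotheses give $\mathrm{in}_G\ge|B|d/8$ and $\mathbb E\Phi_G(A)\le\beta nd/2$. Therefore
$$|B|\ge\mathrm{in}_H\ge\frac2\kappa\,\mathbb E\Phi_G(A')-2\kappa\,\mathbb E\Phi_G(A)-4\xi\ge\frac{|B|d}{8\kappa}-\kappa\beta nd-4\xi.$$
Since $d/(8\kappa)-1\ge d/(16\kappa)$, we get $|B|\le16\kappa^2\beta n+64\kappa\xi/d\le n/4$. ∎

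### C.2. Privacy limits leakage

Define the output to be empty on graphs of maximum degree above $2d$.

**Lemma 17.** *Assume (1). If the algorithm is $(\varepsilon,\delta)$-DP on graphs of maximum degree at most $2d$, and $\delta\le n^{-2}$, then its full output satisfies*
$$\mathbb E\big[\mathrm{Leak}(\omega)\,\mathbf 1\{|\omega|\le W\}\big]\le10\beta e^\varepsilon dW/K.$$

*Proof.* Condition on $\sigma$. A pair with different labels is an edge with probability
$$p'=\frac{\beta pK}{K-1}\le\frac{2\beta d}{n}\le\frac12.$$
For such an ordered pair $(u,v)$, let $\varphi_{uv}=\omega(u,\sigma_v)\mathbf 1\{|\omega|\le W\}$. This is a function of the output with values in $[0,W]$.

Condition further on all pairs other than $uv$, and apply Fact 12 to compare the graph containing $uv$ with the graph lacking it. If the first graph violates the degree bound, then $\varphi_{uv}=0$ there and the comparison holds trivially. Averaging,
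$$\mathbb E[\mathbf 1\{uv\in G\}\varphi_{uv}]\le p'e^\varepsilon\big(\mathbb E[\varphi_{uv}\mid uv\notin G]+\delta W\big)\le p'e^\varepsilon\big(2\,\mathbb E\varphi_{uv}+\delta W\big).$$
Each class has $n/K$ vertices, so $\sum_{(u,v)}\varphi_{uv}\le2Wn/K$. Summing over $(u,v)$ bounds the expectation in the lemma by
$$p'e^\varepsilon W(4n/K+n^2\delta)\le5p'e^\varepsilon Wn/K\le10\beta e^\varepsilon dW/K.\qquad∎$$

### C.3. Counting phases

**Proposition 18.** *Assume (1), with $d\ge C'\log n$ for a large absolute constant $C'$, $K\ge1000e^\varepsilon dW/n$ and $\delta\le n^{-2}$. Suppose an $(\varepsilon,\delta)$-DP algorithm achieves error $(\kappa,nd/(512\kappa))$ with mass $W$ on graphs of maximum degree at most $2d$. If it has $R$ phases of length $h$ with $S$ bits of advice, then $R\ge\beta n/(400S)$.*

*Proof.* We may assume $R\le n\le2^S$. Draw $(\sigma,G)$ from the hard distribution.

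Every vertex has expected degree at most $d$, and an expected number of at least $d/2$ neighbors in its own class. The expected number of stray edges is $\beta nd/2\ge n/d\ge\sqrt n$. By Chernoff bounds, with probability at least $0.99$ the graph has maximum degree at most $2d$ and satisfies the hypotheses of Lemma 16.

Fix the algorithm's random string, and apply Lemma 15 to all $R2^S$ trees. The total failure probability is at most $3\cdot4^Se^{-3S}\le0.01$.

So with probability at least $1/2$, the graph is as above, the run is successful, and (2) is false for every phase. On this event $|\omega|\le W$. Lemma 16 and a sum over the phases give
$$\frac{3n}4\le\mathrm{Hit}(\omega)\le\frac4\beta\mathrm{Leak}(\omega)+\frac{120RS}\beta+\frac{4W}K.$$
Multiply by the indicator of the event, take expectations, and use Lemma 17:
$$\frac{3n}8\le\frac{44e^\varepsilon dW}K+\frac{120RS}\beta\le\frac n{20}+\frac{120RS}\beta.$$
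The claim follows. ∎

### C.4. Proofs of Theorem 8 and its corollaries

*Proof of Theorem 8.* Put $d=\Delta/2$ and $K=\lceil2000e^\varepsilon dW/n\rceil$. It suffices to show
$$T^2S=\Omega\!\left(\frac{\beta^2n^3}{Kd^2}\right). \tag{5}$$

First apply Lemma 16 with a single label to any graph whose degrees lie in $[d/4,2d]$. Each written pair touches two vertices, so $T\ge3n/8$. This proves (5) when $Kd^2S>n/2$.

Otherwise, use $n_0=K\lfloor n/K\rfloor\ge n/2$ labeled vertices and leave the rest isolated. For $c\le1/2048$, Proposition 18 applies with $n_0$ in place of $n$. It gives
$$\lceil T/h\rceil\ge\frac{\beta n_0}{400S}.$$
The right side is at least $2$, because $n_0/S\ge Kd^2$ and $\beta\ge2/d^2$. Hence $T\ge h\beta n_0/(800S)$. Since $h\ge\sqrt{n_0S/K}/(2d)$, this proves (5). ∎

*Proof of Corollary 9.* The mass of a successful run is at most $T$, and $T\ge3n/8$. So we can take $W=3T$, which gives the first bound.

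If all weights are nonnegative, averaging over a uniformly random cut shows that their sum is at most $\kappa|E(G)|+2cn\Delta/\kappa\le\kappa n\Delta$. So in both remaining cases we can take $W=\kappa n\Delta$. ∎

*Proof of Corollary 10.* Use the same parameters. We need $t^2S=\Omega(\beta^2n/(Kd^2))$. This is immediate if $Kd^2S>n/2$ or $t>h/2$.

Otherwise, group the $n$ requests into batches of $\lfloor h/t\rfloor$. Once the stored bits and the random string are fixed, each batch is an $h$-tree. So the algorithm has at most $\lceil2nt/h\rceil$ phases with $S$ bits of advice. The calculation above gives (5) with $T=2nt$. ∎

## Appendix D. Missing proofs in Section 3.2

### D.1. The hard distribution

Set
$$L=\lceil10^6\alpha^2\log n\rceil,\qquad j=\Big\lceil\sqrt{\log n/\log L}\,\Big\rceil,\qquad\beta=\frac1{2(j+1)L^j}.$$
The hypotheses of Theorem 11 give $j<L\le m/n\le n$. Also set
$$n_1=\lfloor n/2\rfloor,\qquad r=\Big\lfloor\frac m{n_1L}\Big\rfloor,\qquad M=n_1r,\qquad K=\Big\lfloor\frac{n_1}{rL}\Big\rfloor.$$
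Then $r,K\ge1$, and
$$m/2\le ML\le m,\qquad K\ge\frac{n^2}{10ML},\qquad MK\le n^2.$$

The graph is bipartite, with $n_1$ vertices on each side. Fix disjoint blocks $B_{g,\ell}$ of $L$ right vertices, for $g\in[r]$ and $\ell\in[K]$. There is a *star* $i=(u,g)$ for each left vertex $u$ and each $g\in[r]$, so there are $M$ stars. Independently for each star, choose:

- a uniform location $\sigma_i\in[K]$;
- an independent set of indices $Z_i\subseteq[L]$. With probability $1/2$ the star is *heavy*, and $Z_i=[L]$. Otherwise it is *light*: choose a size uniformly from $\{0,\dots,j\}$, and let $Z_i$ be a uniform subset of that size.

For $z\in[L]$, the *slot* $(i,z)$ holds the edge from $u$ to the $z$-th vertex of $B_{g,\sigma_i}$ if $z\in Z_i$, and is blank otherwise. The array lists the $ML$ slots in uniformly random order, followed by blanks.

For $i=(u,g)$, let $\omega(i,\ell)$ be the mass on $\{u\}\times B_{g,\ell}$. In this appendix,
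$$\mathrm{Hit}(\omega)=\sum_{i\text{ heavy}}\min\{1,\omega(i,\sigma_i)\},\qquad\mathrm{Leak}(\omega)=\sum_{i\text{ light}}\omega(i,\sigma_i).$$

### D.2. Accuracy, privacy, and one phase

**Lemma 19.** *If the output is a $(1,\xi)$-approximation with $\xi=\alpha\sqrt{mn}$, then at most $M/10$ heavy stars have $\omega(i,\sigma_i)<1$.*

*Proof.* The weight between disjoint sets $A,A'$ equals $(\Phi(A)+\Phi(A')-\Phi(A\cup A'))/2$. So $G$ and $H$ differ on it by at most $3\xi/2$.

Let $D(u,B)$ be the weight of $G$ minus the weight of $H$ between $u$ and the block $B$. Give the blocks signs $x_B=\pm1$. Splitting both the blocks and the left vertices by sign gives four pairs of sets, so
$$\sum_u\Big|\sum_Bx_BD(u,B)\Big|\le6\xi.$$

Let $b_u\le r$ be the number of heavy stars at $u$ with $\omega(i,\sigma_i)<1$. Each gives a distinct block with $D(u,B)\ge L-1\ge L/2$. For independent uniform signs, Khintchine's inequality states that $\mathbb E|\sum_Bx_Ba_B|\ge\|a\|_2/\sqrt2$. So the term for $u$ has expectation at least $L\sqrt{b_u}/3\ge Lb_u/(3\sqrt r)$.

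Since $m\le2ML$ and $n\le3M/r$, we have $\xi\le\alpha M\sqrt{6L/r}$. Therefore
$$\sum_ub_u\le\frac{18\sqrt r\,\xi}L\le\frac{45\alpha M}{\sqrt L}\le\frac M{10}.\qquad∎$$

**Lemma 20.** *If $\varepsilon\le1$ and $\delta\le n^{-2}$, the output of an $(\varepsilon,\delta)$-DP algorithm satisfies*
$$\mathbb E\big[\mathrm{Leak}(\omega)\mathbf 1\{|\omega|\le W\}\big]\le3(j+1)e^jW/K.$$

*Proof.* Put
$$\varphi_i=\omega(i,\sigma_i)\mathbf 1\{|\omega|\le W\},\qquad\psi_i=\sum_\ell\omega(i,\ell)\mathbf 1\{|\omega|\le W\}.$$
Condition on all the input randomness except $Z_i$. If star $i$ is light, the array is within $j$ neighboring steps of the array with $Z_i=\varnothing$. By Fact 12,
$$\mathbb E[\varphi_i\mathbf 1\{i\text{ light}\}]\le e^j\big(\mathbb E[\varphi_i\mid Z_i=\varnothing]+j\delta W\big).$$
Given $Z_i=\varnothing$, the output is independent of $\sigma_i$. This event has probability $1/(2(j+1))$. Hence
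$$\mathbb E[\varphi_i\mid Z_i=\varnothing]=\frac1K\,\mathbb E[\psi_i\mid Z_i=\varnothing]\le\frac{2(j+1)}K\,\mathbb E\psi_i.$$
Sum over $i$, using $\sum_i\psi_i\le W$ and $\delta M\le1/K$. ∎

Let $P=(eM)^{1/(j+1)}$ and $h=\lfloor M/P\rfloor$. Then $h\ge M/(2P)$.

**Lemma 21.** *For a fixed $h$-tree, with probability at least $1-2e^{-4S}$, the mass it writes satisfies*
$$\mathrm{Hit}(\omega)\le\frac4\beta\big(\mathrm{Leak}(\omega)+8S\big)+\frac{2|\omega|}K.$$

*Proof.* Enlarge the transcript so that each query also records which slot it read. Each new query among the first $ML$ entries finds a uniformly random unread slot. So the slots read are contained in a uniformly random set of $h$ slots.

Call a star *exposed* if more than $j$ of its slots are read. Put $s=4S$. A union bound over $s$ stars, and over $j+1$ slots in each, gives
$$\Pr[\text{at least }s\text{ stars are exposed}]\le\Big(ML^{j+1}\big(h/(ML)\big)^{j+1}\Big)^s\le e^{-s}.$$

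Now condition on the enlarged transcript. This fixes $\omega$, and the pairs $(\sigma_i,Z_i)$ remain independent across stars. For each star that is not exposed, put
$$a_i=\min\{1,\omega(i,\sigma_i)\},\quad X_i=a_i\mathbf 1\{i\text{ heavy}\},\quad Y_i=a_i\mathbf 1\{i\text{ light}\},\quad z_i=\frac1K\sum_\ell\omega(i,\ell).$$
There are three cases.

- No slot of the star was read. Then $\sigma_i$ is still uniform, so $\mathbb EX_i\le z_i$.
- A blank slot was read. Then the star is light, so $X_i=0$.
- Between $1$ and $j$ slots were read, and none was blank. Then $a_i$ is known. The prior probability that $Z_i$ is exactly the set of indices read is at least $\beta$, and conditioning on the transcript only increases it. So $\mathbb EY_i\ge\beta a_i\ge\beta\,\mathbb EX_i$.

In every case $\mathbb E[\beta X_i-Y_i]\le\beta z_i$. Apply Lemma 13, using $\sum_iY_i\le\mathrm{Leak}(\omega)$ and $\sum_iz_i\le|\omega|/K$. Outside the first failure event, the exposed stars add at most $s$ to Hit. ∎

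### D.3. Proof of Theorem 11

By the choice of $j$, and since $L\le n$, the logarithms of $L$, $P$, $1/\beta$ and $(j+1)e^j$ are all $O(\sqrt{\log n\log L})$. So any fixed product of these quantities and absolute constants is at most $\Lambda$ when $C$ is large.

Let $R=\lceil T/h\rceil$. We show that
$$R\ge\frac{\beta M}{320S}. \tag{6}$$
We may assume $R\le M\le4^S$. With probability at least $0.99$, there are at least $0.4M$ heavy stars. For each random string, the bound of Lemma 21 holds for all $R2^S$ trees except with probability $2\cdot8^Se^{-4S}\le0.01$. So with probability at least $1/2$, both events hold and the run is successful.

On this event, Lemma 19 gives $\mathrm{Hit}(\omega)\ge0.3M$. Sum Lemma 21 over the phases, take expectations over the event, and use Lemma 20:
$$0.15M\le\frac{14(j+1)e^jW}{\beta K}+\frac{32RS}\beta.$$
Since $W/K\le10ML/\Lambda$, the first term on the right is at most $M/20$. This proves (6).

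If the right side of (6) is at least $2$, then $T\ge h\beta M/(640S)$. Otherwise $S>\beta M/640$, and $T\ge0.3M$ because a successful run must write pairs for that many stars. In both cases,
$$TS=\Omega\!\left(\frac{\beta M^2}P\right)=\Omega\!\left(\frac{\beta m^2}{L^2P}\right),$$
so $TS\ge m^2/\Lambda$.

Finally, if $T\le n^2/\Lambda$, we can take $W=T$. This proves the statement with no assumption on mass. ∎

## Appendix E. A detailed comparison with other approaches

**Private graph release.** Recent work has reduced the error achievable in polynomial time [ACD+25, FLP+26, EKK+26]. Liu and Meng [LM26] obtain the tight additive bound $\Theta(n\log n)$ for constant relative error, constant $\varepsilon$ and $\delta=n^{-10}$. The lower bounds in [EKKL20, LUZ24a, LUZ24b, LM26] are statistical: they show that some error is impossible at any cost. Ours apply to errors that are achievable, and bound the cost of achieving them. We know of no earlier time–space tradeoff for this problem.

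**Computational costs of privacy.** The hardness results for synthetic data in [DNR+09, UV11] use cryptographic assumptions, as does the space separation in [DSWZ23]. Epasto, Lyu and Manurangsi [ELM26] prove unconditional space lower bounds for user-level private estimation in a stream. Our algorithms may reread their input in any order, so the bounds must involve time as well. The lower bounds in [LRSS25, SS26] count evaluations of a black-box function, and not accesses to the data.

**Time–space tradeoffs.** The division into phases is due to Borodin and Cook [BC82]. Theorem 11 has the form of the quadratic tradeoffs for sorting and for finding unique elements [BC82, Bea91]. The form $T^2S\gtrsim n^3$, and the phase length $\sqrt{nS}$, appear in lower bounds for finding many collisions [Din20]. In those problems a correct output is itself hard to find. Here the input is already a correct output, and the hardness comes entirely from privacy.

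**Planted graphs and tracing.** The fact that a short exploration of a random graph sees almost no cycles underlies lower bounds in property testing [GR02, CKK+18]. Comparing a block model with a broadcast process on a tree is standard [MNS15]. Lemmas 17 and 20 are simple tracing arguments in the spirit of [BUV14]. The new step is the inequality between hits and leakage in Lemmas 15 and 21. It holds for arbitrary decision trees, with a failure probability small enough for a union bound over all memory states.
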